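\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\inv}{inv}

\title{A Short Proof of Assortative Matching under Mallows Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a balanced marriage market in which the complete preference lists on each side follow a Mallows distribution with a fixed coefficient below one. Wang (2026) proved that, with high probability, every stable matching is assortative: the largest quantile gap between spouses tends to zero. We give a short proof directly from the definitions. It consists of deleting one name from a list, counting husbands, and taking a union bound. A few more lines bound the rank gap between spouses by $O(\log n)$, with high probability, when there are $n$ men and any number of women at least $n$. This removes the restriction to polynomial imbalance from Wang's welfare results.
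\end{abstract}

\section{Introduction and Literature}

Who marries whom in the model of \citet{gs} depends heavily on how much people agree. If preferences are independent and uniform and there are $n$ people on each side, the proposers obtain partners of average rank about $\log n$, while the other side settles for about $n/\log n$ \citep{pittel}. One extra participant is enough to hand the advantage to the short side in every stable matching \citep{akl}. \citet{wang} showed that both effects disappear when the two sides have Mallows preferences with fixed coefficients below one. His main result (Theorem 3.4) is that in a large balanced market, with high probability, all stably matched spouses occupy nearly the same quantile of their respective central orders.

\medskip
Wang's proof rests on two outside results. The first is the tail bound of \citet[Theorem 1.1]{bp} for the displacement of an entry of a Mallows permutation. Following \citet{bm}, they obtain it from a random insertion process. One checks that the process generates a Mallows law, derives two couplings from the symmetries of that law, and dominates the displacement in each direction by a truncated geometric variable. Wang extends this bound to the whole market by independence and a Taylor expansion. The second result, due to \citet{hs}, compares the ranks that two spouses give each other. A final step converts these ranks back into central ranks.

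\medskip
This note proves the theorem, with its logarithmic bound on the rank gap, without quoting any outside result. We keep Wang's outline, in which all lists are close to the central order and stability does the rest. The main simplification is to bound the probability of one name in one position, rather than a tail. Deleting that name is a bijection onto shorter lists, and this gives the bound at once. No sampling process, coupling, independence, or formula for the normalizing constant is needed. Stability is then used once, in a count made directly in the central order. The whole proof is Lemma~\ref{delete}, Lemma~\ref{count}, and the union bound in Theorem~\ref{main}. Because the count involves only married people, it also yields Wang's rank and welfare results for unbalanced markets, with $\log n$ in place of $\log(n+k)$ and with no condition on the number $k$ of surplus women.

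\medskip
Both lemmas have antecedents. \citet[Section 2.3]{he} bounds the probability that a Mallows permutation has several prescribed entries by passing to the order induced on the others. Lemma~\ref{delete} is the one-entry case of that idea. Lemma~\ref{count} is a version of the Holzman--Samet bound adapted to a central order, and the principle that stability turns similar rankings into like ranks is theirs. In related work, \citet{hlm} use inversion tables and a blocking-pair argument to find places where a Mallows market splits into smaller ones, and \citet{gmm} bound how far apart a woman ranks her stable partners under other assumptions on correlation. Our contribution is the shorter route to Wang's theorem and the extension to arbitrary imbalance.

\section{Setup and Notation}

There are $n$ men $m_1,\ldots,m_n$ and $n+k$ women $w_1,\ldots,w_{n+k}$, where $k\geq0$. The indices give the \emph{central order} on each side, and $r(m_i)=i$ and $r(w_j)=j$ are the \emph{central ranks}. Each person $x$ has a strict preference list of the entire opposite side and prefers any marriage to being single. We write $r_x(y)$ for the position of $y$ in the list of $x$, with $1$ the best.

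A matching $\mu$ is a set of disjoint man--woman couples, whose members are called \emph{married}. It is \emph{stable} if no man and woman both prefer each other to their situation under $\mu$. A stable matching marries all $n$ men, since otherwise a single man and a single woman would block it.

\medskip
An \emph{inversion} of a list $\pi$ of distinct numbers is a pair in which the larger number comes first. For $\phi\in[0,1]$, give $\pi$ the \emph{weight} $\phi^{\inv(\pi)}$, where $\inv(\pi)$ is its number of inversions and $0^0=1$. Let $Z_t$ be the total weight of all orderings of $t$ given numbers. This does not depend on which numbers they are, and $Z_0=1$. The distribution of \citet{mallows} on orderings of $\{1,\ldots,t\}$ is
\[
F_{\phi,t}(\pi)=\frac{\phi^{\inv(\pi)}}{Z_t}.
\]
In a \emph{Mallows market} with coefficients $\phi_m,\phi_w$, each man's list, read as a list of central ranks, has distribution $F_{\phi_m,n+k}$, and each woman's has distribution $F_{\phi_w,n}$. Wang takes the lists to be independent. Here their joint distribution may be arbitrary.

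\section{Stable Matching under Mallows Preferences}

\subsection{Preliminaries}

The first lemma says that a name is unlikely to appear far from its central position.

\begin{lemma}\label{delete}
Let $\phi\in[0,1]$ and $a,p\in\{1,\ldots,t\}$. Under $F_{\phi,t}$, the probability that $a$ is in position $p$ is at most $\phi^{|a-p|}$.
\end{lemma}

\begin{proof}
If $a$ is in position $p$, then $p-1$ entries precede it while $a-1$ entries are smaller than it, so $a$ belongs to at least $|a-p|$ inversions. Deleting $a$ removes these inversions, and maps the lists with $a$ in position $p$ bijectively onto the orderings of the other $t-1$ numbers. The lists with $a$ in position $p$ therefore have total weight at most $\phi^{|a-p|}Z_{t-1}$. Finally, $Z_{t-1}\leq Z_t$, because $Z_{t-1}$ is the total weight of the lists that end in $t$.
\end{proof}

The second lemma is deterministic and holds whatever the sizes of the two sides.

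\begin{lemma}\label{count}
Let $\mu$ be a stable matching, and suppose that
\begin{equation}\label{close}
|r_x(y)-r(y)|\leq d
\end{equation}
whenever $x$ and $y$ are on opposite sides and are both married, not necessarily to each other. Then every couple $(m,w)\in\mu$ satisfies
\[
|r(m)-r(w)|\leq3d\qquad\text{and}\qquad|r_m(w)-r_w(m)|\leq3d.
\]
\end{lemma}

\begin{proof}
Let $w'$ be any of the first $r_m(w)$ women in the list of $m$. Either she is his wife or he prefers her to his wife. By stability, she therefore has a husband $m'$ whom she likes at least as much as $m$. By \eqref{close},
\[
r(m')\leq r_{w'}(m')+d\leq r_{w'}(m)+d\leq r(m)+2d.
\]
These $r_m(w)$ husbands have distinct central ranks, so
\[
r_m(w)\leq r(m)+2d.
\]
Applying \eqref{close} to the left side gives $r(w)\leq r(m)+3d$. Applying it instead to the right side gives $r_m(w)\leq r_w(m)+3d$. Exchanging the roles of men and women completes the proof.
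\end{proof}

\subsection{Assortative Matching}

In a balanced market, the \emph{quantile} of a person $x$ is $q_x=r(x)/n$. The following is Wang's theorem with an explicit rate.

\begin{theorem}\label{main}
Consider a Mallows market with $k=0$ and $\phi_m,\phi_w<1$. Choose $\phi\in(0,1)$ with $\phi\geq\max\{\phi_m,\phi_w\}$, and put $d=\lceil4\log n/\log(1/\phi)\rceil$. With probability at least $1-2/n$, every couple $(m,w)$ of every stable matching satisfies
\[
|q_m-q_w|\leq\frac{3d}{n}.
\]
For fixed $\phi$, this bound is $O(\log n/n)$ and tends to zero as $n\to\infty$.
\end{theorem}

\begin{proof}
There are at most $2n^3$ ways to choose a person $x$, a person $y$ on the other side, and a position $p$ with $|p-r(y)|>d$. For each choice, Lemma~\ref{delete} gives $\mathbb{P}(r_x(y)=p)\leq\phi^d\leq n^{-4}$. Hence, with probability at least $1-2/n$, inequality \eqref{close} holds for all $x$ and $y$ on opposite sides. Lemma~\ref{count} then applies to every stable matching.
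\end{proof}

The theorem holds for each $n$ separately, so $\phi$ may depend on $n$. Since $\log(1/\phi)\geq1-\phi$, the bound still tends to zero if $n(1-\phi)/\log n\to\infty$.

\subsection{Welfare Equivalence}

For unbalanced markets we need one further observation. Only women near the top of the central order marry, so the union bound can ignore the lists of all the others.

\begin{proposition}\label{unbalanced}
Fix $\phi\in(0,1)$ and $c>2/\log(1/\phi)$, and put $d=\lceil c\log n\rceil$. Consider Mallows markets with $\phi_m,\phi_w\leq\phi$ and any imbalance $k=k(n)\geq0$. There are events $E_n$ with $\mathbb{P}(E_n)\to1$ on which every stable matching satisfies the hypothesis of Lemma~\ref{count}. In particular, on $E_n$, both $|r(m)-r(w)|$ and $|r_m(w)-r_w(m)|$ are at most $3d=O(\log n)$ for every stably matched couple $(m,w)$.
\end{proposition}

\begin{proof}
Put $N=n+d$. Let $E_n$ be the event that no person $x$ with $r(x)\leq N$ places someone of central rank $a$ in a position $p$ such that $\min\{a,p\}\leq N$ and $|a-p|>d$. There are at most $2N$ choices of $x$. For each $s>d$, there are at most $2N$ pairs $(a,p)$ with $\min\{a,p\}\leq N$ and $|a-p|=s$. By Lemma~\ref{delete},
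\[
1-\mathbb{P}(E_n)\leq4N^2\sum_{s>d}\phi^s\leq\frac{4N^2}{1-\phi}\,n^{-c\log(1/\phi)}\longrightarrow0.
\]

Suppose that $E_n$ occurs, and let $(m,w)$ be a couple in a stable matching. By stability, the first $r_m(w)$ women in the list of $m$ are all married, so $r_m(w)\leq n$. The definition of $E_n$, with $x=m$, now gives $r(w)\leq n+d=N$. Thus every married person has central rank at most $N$, and $E_n$ guarantees \eqref{close} for any two of them on opposite sides.
\end{proof}

The welfare of each side in a stable matching $\mu$ is measured by the average rank that its married members give their spouses:
\[
A_M(\mu)=\frac1n\sum_{(m,w)\in\mu}r_m(w),\qquad
A_W(\mu)=\frac1n\sum_{(m,w)\in\mu}r_w(m).
\]

\begin{corollary}
Consider Mallows markets with fixed $\phi_m,\phi_w<1$ and any imbalance $k=k(n)\geq0$. With probability tending to one,
\[
A_M(\mu)=\frac{n+1}{2}+O(\log n)\qquad\text{and}\qquad A_W(\mu)=\frac{n+1}{2}+O(\log n)
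\]
for all stable matchings $\mu$, with constants depending only on $\phi_m$ and $\phi_w$. On the same events, each of the ratios
\[
\frac{A_M(\mu')}{A_M(\mu)},\qquad\frac{A_W(\mu)}{A_W(\mu')},\qquad\frac{A_W(\mu)}{A_M(\mu)}
\]
is $1+O(\log n/n)$, uniformly over stable matchings $\mu$ and $\mu'$.
\end{corollary}

\begin{proof}
Fix $\phi$ and $c$ as in Proposition~\ref{unbalanced}, and work on $E_n$. All men are married and their central ranks average $(n+1)/2$, so \eqref{close} gives $|A_W(\mu)-(n+1)/2|\leq d$. Averaging $|r_m(w)-r_w(m)|\leq3d$ over the couples gives $|A_M(\mu)-A_W(\mu)|\leq3d$. Since $d=O(\log n)$, all the claims follow.
\end{proof}

Taking $\mu$ and $\mu'$ to be the man-optimal and woman-optimal stable matchings, the first two ratios give Corollary 3.5 of \citet{wang}. The third gives his Corollary 3.6. To first order, then, the average rank of a spouse depends neither on who proposes nor on which side is short, however large the imbalance.

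\end{document}
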